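# A Covariance-Free Shift for False Discovery Rate Control in Two-Sided Gaussian Mean Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted Benjamini–Hochberg (BH) procedures control the false discovery rate (FDR) of two-sided Gaussian tests through a calibration computed from the correlation matrix. We ask whether one shift can serve every correlation matrix, and show that it can. For $d$ two-sided $z$-tests with null proportion $\pi_0$, the step-up test with critical constants $\alpha r^{1/5}/d$ has FDR at most $\pi_0\alpha$ for every dimension, level, mean vector and correlation matrix. At levels $\alpha\le0.05$, the same holds for shifted BH with shift $1/6$. The exponent can be raised to $0.45$ when $\alpha/d$ is small, but never beyond a constant $\gamma^*\approx0.536$. For one-sided tests no positive exponent is possible. We also treat $t$-tests with a common variance estimate, and give a two-stage rule that attains square-root growth in every dimension.

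## 1 Introduction

The BH procedure (Benjamini and Hochberg, 1995) is the standard tool for controlling the FDR. Under independence or positive regression dependence, its FDR is at most $\pi_0\alpha$ (Benjamini and Yekutieli, 2001). Correlated two-sided Gaussian tests need satisfy neither assumption. Dobriban (2026) showed that BH can then exceed its level, and Lei (2026) showed that no constant multiple of $\alpha$ bounds its FDR.

One line of remedies uses the correlation matrix $\Sigma$. It includes conditional calibration (Fithian and Lei, 2022), shifted BH (Sarkar and Zhang, 2025), and the generalized shifted BH (GSBH) methods of Ghosh and Sarkar (2025). A shift $\tau\in(0,1)$ keeps the first critical constant at $\alpha/d$ and lets the later ones grow roughly like $r^\tau$. Ghosh and Sarkar prove the bound $\pi_0\alpha$ for these constants when $\tau\le\min_i(1-R_i^2)$, where $R_i^2$ is the $i$th squared multiple correlation. For larger $\tau$ they lower the constants by an amount depending on $\Sigma$. Their extension to unknown $\Sigma$ requires an independent Wishart estimate (Ghosh and Sarkar, 2026).

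A second line ignores $\Sigma$ and pays in the level. Under arbitrary dependence, a step-up test with constants $\alpha\beta_r/d$, where $\beta_1=1$, satisfies
$$
\mathrm{FDR}\le\pi_0\alpha(1+\Gamma),\qquad \Gamma=\sum_{r=2}^d\frac{\beta_r-\beta_{r-1}}{r} \tag{1}
$$
(Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). For two-sided Gaussian tests, Wei (2026) bounds the FDR of BH by $u\{1+\log(1/u)\}$ when $u=e\pi_0\alpha<1$. Calibrating either bound pushes the first constant below the Bonferroni cutoff. Zhang (2026) obtains exact inequalities for all $\Sigma$ at sufficiently small levels, but only under the global null.

This paper asks whether the shift needs $\Sigma$ at all. *Is there a fixed $\tau>0$ for which shifted BH, with no correction, has FDR at most $\pi_0\alpha$ under every correlation matrix?* The answer is yes. To our knowledge, this gives the first step-up tests that contain the Bonferroni test, improve on it, and retain the bound $\pi_0\alpha$ for all Gaussian means and correlations.

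The reason lies in two-sidedness. A null $p$-value slightly above $\alpha/d$ is rejected only with the help of other small $p$-values. Each of these stays small when the null statistic moves further out in one of its two tails. There it enlarges the denominator of the false discovery proportion. A Gaussian surface-area inequality shows that this saving pays for the extra rejections.

Section 2 develops this argument under an abstract dependence condition. Section 3 applies it to Gaussian tests and bounds how far it can go. Section 4 treats variable selection.

## 2 Methodological Foundation

Let $P_1,\dots,P_d$ be $p$-values, $I_0$ the set of true nulls, and $\pi_0=|I_0|/d$. A step-up test with constants $0<\alpha_1\le\dots\le\alpha_d<1$ rejects the $R=\max\{r:P_{(r)}\le\alpha_r\}$ smallest $p$-values, where $\max\emptyset=0$. Throughout,
$$
\alpha_1=\alpha/d,\qquad \beta_r=\alpha_r/\alpha_1,\qquad \alpha_r=\alpha_d\ \text{ for } r>d .
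$$
With this convention $\Gamma=\sum_{r\ge2}(\beta_r-1)/\{r(r+1)\}$. Splitting each false rejection according to whether $P_i\le\alpha_1$ gives the following identity.

**Lemma 1.** *If the null $p$-values are uniform, then $\mathrm{FDR}=\alpha_1\sum_{i\in I_0}(1-L_i+G_i)$, where*
$$
L_i=E(1-1/R\mid P_i\le\alpha_1),\qquad G_i=\alpha_1^{-1}E\big[\mathbf 1\{\alpha_1<P_i\le\alpha_R\}/R\big].
$$

Here $\alpha_0=0$ and $0/0=0$. It therefore suffices to show $G_i\le L_i$. We do so under the following condition.

**Condition 1.** For each $i\in I_0$ there are a random element $\mathcal W$ and a fair sign $\sigma$ such that $\mathcal W,\sigma,P_i$ are independent and $P_i$ is uniform. For $j\ne i$, $P_j=P_j^\sigma(P_i)$, where the functions $P_j^+$ and $P_j^-$ are determined by $\mathcal W$. Moreover:

**a.** Each $j\neq i$ has a sign $\sigma_j$, determined by $\mathcal W$, such that $P_j^*:=P_j^{\sigma_j}$ is nondecreasing and $P_j^*\le P_j^{-\sigma_j}$.

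**b.** There is $\omega\ge1$ such that, for every index set $S\not\ni i$ and every $\xi\in(0,1]$,
$$
u^{-\omega}\Pr\Big\{\min_{j\in S}P_j^*(\xi u)\le u\Big\}\quad\text{is nonincreasing in }u\in(0,1).
$$

We call $\sigma$ the *side*. Part a asks for positive dependence on only one of the two sides, and that side may vary with $j$ and with $\mathcal W$.

**Theorem 1.** *Under Condition 1, the step-up test has $\mathrm{FDR}\le\pi_0\alpha$ in each of the following cases.*

*(i) The constants satisfy*
$$
\sum_{r\ge2}\frac{\beta_r-1}{r(r-1)}\Big(\frac{\beta_r}{\beta_2}\Big)^{\omega}\le\frac12. \tag{2}
$$

*(ii) $\omega=1$, $\beta_r/r^\gamma$ is nonincreasing for some $\gamma\in(0,1)$, and $\Gamma\le c_\gamma$. Here $c_\gamma>0$ depends only on $\gamma$.*

*Proof.* Fix $i\in I_0$ and put $N(p,u)=\#\{j\ne i:P_j^*(p)\le u\}$, which is nonincreasing in $p$. Let $\xi$ be uniform and independent of $\mathcal W$, and set
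$$
N_r=N(\xi\alpha_r,\alpha_r),\qquad J=E\frac{N_2}{N_2+1}.
$$

For $c>0$ we have $n/(n+c)=\int_0^1(1-y^n)\,cy^{c-1}dy$. The factor $1-y^n$ is the probability that a random set $S$, retaining each index independently with probability $1-y$, meets a given set of size $n$. Averaging Condition 1b over $S$, $y$ and $\xi$ gives
$$
E\frac{N_r}{N_r+c}\le\Big(\frac{\beta_r}{\beta_l}\Big)^\omega E\frac{N_l}{N_l+c},\qquad l\le r. \tag{3}
$$

(i) Suppose $P_i=\xi\alpha_1$. Among the indices counted by $N(\xi\alpha_1,\alpha_2)$, let $n_\pm$ have $\sigma_j=\pm$. Then $n_++n_-\ge N_2$, and $R\ge n_\sigma+1$ on side $\sigma$. Since $n/(n+1)$ is increasing and subadditive,
$$
L_i\ge\frac12E\Big(\frac{n_+}{n_++1}+\frac{n_-}{n_-+1}\Big)\ge\frac J2. \tag{4}
$$

Next suppose $R=k$ and $\alpha_1<P_i\le\alpha_k$. Then $k\ge2$ and $N(P_i,\alpha_r)\ge k-1$ for all $r\ge k$. Hence
$$
\frac1k=\frac{k-1}{k}\sum_{r\ge k}\frac1{r(r-1)}
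\le\sum_{r\ge k}\frac{\mathbf 1\{\alpha_1<P_i\le\alpha_r\}}{r(r-1)}\,\frac{N(P_i,\alpha_r)}{N(P_i,\alpha_r)+1}.
$$
The average of a nonincreasing function over $(\alpha_1,\alpha_r]$ is at most its average over $(0,\alpha_r]$. By (3), the part $G_i^{>K}$ of $G_i$ arising from $\{R>K\}$ therefore satisfies
$$
G_i^{>K}\le\sum_{r>K}\frac{\beta_r-1}{r(r-1)}E\frac{N_r}{N_r+1}
\le J\sum_{r>K}\frac{\beta_r-1}{r(r-1)}\Big(\frac{\beta_r}{\beta_2}\Big)^\omega. \tag{5}
$$
Taking $K=1$ and using (2) and (4) gives $G_i\le L_i$.

(ii) For $r\ge2$ put $A_r=E\{N_r/(N_r+r)\}$. Then $A_2\le J\le2L_i$.

If $N_r\ge2r$, at least $r$ of the counted indices share a sign. On that side $R\ge2$ when $P_i=\xi\alpha_1$. Thus $\Pr(N_r\ge2r)\le4L_i$.

Choose an integer $M$ with $M^{1-\gamma}\ge6$. For $n<2r$ we have $n/(n+Mr)\le(3/M)\,n/(n+r)$. So (3) gives
$$
A_{Mr}\le M^\gamma E\frac{N_r}{N_r+Mr}\le4M^\gamma L_i+\tfrac12A_r .
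$$
By induction $A_r\le8M^\gamma L_i$ for $r=2,2M,2M^2,\dots$. Also by (3), $A_r\le M^\gamma A_l$ for $l\le r<Ml$. Hence $A_r\le8M^{2\gamma}L_i$ for all $r\ge2$.

For $k\ge2$,
$$
\sum_{r=k}^{2k-1}\frac1{r(r+1)}\,\frac{k-1}{k-1+r}\ge\frac1{8k}.
$$
The argument for (5) now yields
$$
G_i\le8\sum_{r\ge2}\frac{\beta_r-1}{r(r+1)}A_r\le64M^{2\gamma}\,\Gamma L_i .
$$
Take $c_\gamma=1/(64M^{2\gamma})$. ∎

If the cutoff is set by the number of Bonferroni rejections, Condition 1a alone suffices. Define
$$
\beta_r^*=\prod_{l=1}^{r-1}\Big(1+\frac1{2l}\Big)\ \ge\ \sqrt r .
$$

**Theorem 2.** *Let $B=\#\{j:P_j\le\alpha/d\}$, and reject every hypothesis with $P_i\le\alpha\beta^*_{B+1}/d$. Under Condition 1a, this two-stage rule has $\mathrm{FDR}\le\pi_0\alpha$.*

*Proof.* Fix $i\in I_0$ and $\mathcal W$. Write $x=P_i/\alpha_1$ and $\kappa(x)=\min\{r:x\le\beta^*_r\}$, and let $R$ be the number of rejections. We must show that the integrals of $1/R$ over the rejected values of $x$, on the two sides, sum to at most 2.

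Let $\bar x$ be the supremum of the values of $x$ rejected on either side, and let $k=\kappa(\bar x)$. The claim is clear if $k=1$.

Otherwise, rejection at any $x>\beta^*_{k-1}$ requires $k-1$ indices with $P_j^*(x\alpha_1)\le\alpha_1$. These index sets shrink as $x$ grows, so some $k-1$ indices have this property for every $x<\bar x$. Let $a-1$ of them have $\sigma_j=+$ and $b-1$ have $\sigma_j=-$. Then $a+b=k+1$.

On the positive side, rejection at $x<\bar x$ implies $R\ge\max\{a,\kappa(x)\}$. That side contributes at most
$$
c(a)=\int_0^{\beta_k^*}\frac{dx}{\max\{a,\kappa(x)\}}=\frac{\beta_k^*}{k}+\sum_{r=a}^{k-1}\frac{\beta_r^*}{r(r+1)} .
$$
The negative side contributes at most $c(b)$. The summands decrease in $r$, so $c$ is convex and
$$
c(a)+c(b)\le c(1)+c(k)=\frac{2\beta_k^*}{k}+\sum_{r<k}\frac{\beta^*_r}{r(r+1)}=2 .
$$
The last equality follows by induction on $k$. ∎

## 3 Testing Gaussian Means Against Two-Sided Alternatives

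Let $X\sim N_d(\mu,\eta^2\Sigma)$, where $\Sigma$ is an unknown and possibly singular correlation matrix. We test $H_i:\mu_i=0$ against $\mu_i\ne0$. After rescaling we may take $\eta=1$. The two settings of Ghosh and Sarkar (2025) are as follows.

**Setting 1 (known $\eta^2$).** The statistics are $T_i=X_i$.

**Setting 2 (unknown $\eta^2$).** The statistics are $T_i=X_i/\sqrt V$, where $V\sim\chi^2_\nu$ is independent of $X$ and $\nu>1$.

In both, $P_i=\bar F(|T_i|)$, where $\bar F$ is the null survival function of $|T_i|$. We write $t_r=\bar F^{-1}(\alpha_r)$. The normal hazard $\lambda=\phi/\bar\Phi$ is increasing, $\lambda(t)/t$ is decreasing, and $t\le\lambda(t)\le t+1/t$ for $t>0$.

Fix $i\in I_0$, and put $\rho_j=\Sigma_{ij}$ and $W_j=X_j-\rho_jX_i$. We use the regression decomposition of Fithian and Lei (2022):
$$
T_j=\frac{W_j}{s(|T_i|)}+\rho_jT_i .
$$
In Setting 1, $s\equiv1$. In Setting 2, $s(z)=Q/\sqrt{1+z^2}$ with $Q^2=X_i^2+V\sim\chi^2_{\nu+1}$. The variables $W$, $Q$ and $T_i$ are independent.

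Take $\sigma=\operatorname{sign}(T_i)$ and $\mathcal W=(W,Q)$, omitting $Q$ in Setting 1. Let $\sigma_j$ be the sign of $\rho_jW_j$, counting zero as positive. With $z=\bar F^{-1}(p)$,
$$
P_j^*(p)=\bar F\big(|W_j|/s(z)+|\rho_j|z\big). \tag{6}
$$
Condition 1a follows at once. Wei (2026, proof of Theorem 3.4) uses a related splitting by signs under the global null. Condition 1b is proved in Appendix A.

**Lemma 2.** *For every $\mu$ and $\Sigma$, Condition 1 holds with $\omega=1$ in Setting 1 and with $\omega=(\nu+1)/(\nu-1)$ in Setting 2.*

Call a procedure *universally valid* if $\mathrm{FDR}\le\pi_0\alpha$ for every $\mu$ and $\Sigma$. By Lemma 2, Theorems 1 and 2 yield universally valid procedures. The next theorem gives explicit step-up constants.

**Theorem 3.** *(i) In either setting, for every $d$ and $\alpha\in(0,1)$, a step-up test with $\beta_r\le r^{1/(5\omega)}$ for all $r$ is universally valid.*

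*(ii) There is an absolute constant $\varepsilon_0>0$ such that, in Setting 1, a step-up test with $\beta_r\le r^{0.45}$ for all $r$ is universally valid whenever $\alpha/d\le\varepsilon_0$.*

*Proof.* (i) The left side of (2) is at most
$$
\frac{2^{0.2}-1}{2}+\sum_{r\ge3}\frac{r^{0.4}-r^{0.2}}{r(r-1)} .
$$
The first term and the terms with $r\le10$ total less than $0.2602$. The function $y^{-1.6}-y^{-1.8}$ is convex for $y\ge3$, so the remaining terms total at most
$$
1.1\int_{10.5}^\infty(y^{-1.6}-y^{-1.8})\,dy<0.2377 .
$$
Thus (2) holds. Part (ii) is proved in Appendix B. ∎

The next result limits what any step-up test can achieve. Its non-null statistics move against the null one, as in the examples of Dobriban (2026) and Lei (2026).

**Theorem 4.** *For every step-up test in Setting 1 there is a model with one true null in which*
$$
\mathrm{FDR}\ge\frac{\pi_0\alpha}{2}\Big(1+\Gamma+\frac{\beta_d}{d}\Big)-\frac{\alpha_d^3}{2}. \tag{7}
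$$

*Proof.* Let $X_1=Z\sim N(0,1)$ and $X_j=t_{j-1}+t_j-Z$ for $j\ge2$. Set $t_0=\infty$.

Suppose $t_r<Z<t_{r-1}$ and $Z<3t_d$. Then $X_1,\dots,X_r$ all exceed $t_r$. For $j\ge k>r$ we have $-t_d<X_j<t_k$. Hence $R=r$ and $H_1$ is rejected.

If instead $Z\le-t_d$, all $d$ hypotheses are rejected. Therefore
$$
\mathrm{FDR}\ge\frac12\sum_{r=1}^d\frac{\alpha_r-\alpha_{r-1}}r+\frac{\alpha_d}{2d}-\frac12\bar F(3t_d).
$$
Finally $\bar F(3t_d)\le\alpha_d^3$, because $\bar F$ is log-concave and $\bar F(0)=1$. ∎

Let $\gamma^*\approx0.536$ be the root of
$$
\sum_{r\ge1}\frac{r^{\gamma-1}}{r+1}=2 .
$$
If $r^\gamma\le\beta_r\le r$ for $r\le d$, with $\gamma>\gamma^*$, then $\Gamma>1$ for all large $d$. For each such $d$, (7) exceeds $\pi_0\alpha$ at all small $\alpha$. By continuity, the violation persists for some positive definite $\Sigma$.

**Remark 1.** Theorem 1 is sharp in two respects.

- For $d=2$, (2) reads $\beta_2\le3/2$. By (7), this is also necessary for universal validity at all small levels.
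- For every $\gamma<1$, the constants $\beta_r=1+c(r^\gamma-1)$ are universally valid in Setting 1 for all $d$ and $\alpha$, provided $c>0$ is small enough in terms of $\gamma$. For $\gamma=1$ no $c>0$ works, since $\Gamma\to\infty$ with $d$.

**Remark 2.** Two-sidedness is essential. Use right-sided $p$-values and cutoffs in the proof of Theorem 4, with $\alpha_d<1/2$. The FDR is then exactly $\pi_0\alpha(1+\Gamma)$, the bound (1). So among these one-sided step-up tests, only Bonferroni's is universally valid.

We now return to the shift. Let $H_\tau(u)=\bar F\{\sqrt\tau\,\bar F^{-1}(u)\}$.

**Definition 1 (Covariance-free shifted BH).** For $\tau\in(0,1)$, apply the step-up test with constants $rH_\tau^{-1}(\alpha/d)$ to the shifted $p$-values $H_\tau^{-1}(P_i)$.

This is GSBH with its correction for $\Sigma$ removed. On the original scale its constants are $\alpha_r=H_\tau\{rH_\tau^{-1}(\alpha/d)\}$.

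**Corollary 1.** *In Setting 1, covariance-free shifted BH is universally valid in each of the following cases:*

1. *$\tau\le1/6$ and $\alpha\le0.05$, for every $d$;*
2. *$\tau\le1/25$, for every $d$ and $\alpha$;*
3. *$\tau<0.45$ and $\alpha/d$ is below a positive constant depending only on $\tau$.*

*For every $\tau>\gamma^*$, it is not universally valid when $d$ is large and $\alpha$ is sufficiently small given $d$.*

*Proof.* Treat $r$ as a continuous variable. Then
$$
\tau\le\frac{d\log\alpha_r}{d\log r}=\frac{\sqrt\tau\,\lambda(t_r)}{\lambda(t_r/\sqrt\tau)}\le\min\Big\{\sqrt\tau,\ \tau\frac{\lambda(t_r)}{t_r}\Big\}.
$$
In particular $r^\tau\le\beta_r\le r^{\sqrt\tau}$ for $r\le d$. This gives case 2 by Theorem 3(i), and the last assertion by Theorem 4.

It also gives $\alpha_d\le\min\{\alpha,(\alpha/d)^{1-\sqrt\tau}\}$. If $\alpha\le0.05$, then $t_r>1.959$ and $\lambda(t_r)/t_r<1.2$, which gives case 1. As $\alpha/d\to0$, $\lambda(t_r)/t_r\to1$ uniformly in $r$. Case 3 then follows from Theorem 3(ii). ∎

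**Remark 3.** The constants increase with $\tau$, since $H_{\tau'}=H_\tau\circ H_{\tau'/\tau}$ and $H_{\tau'/\tau}$ is concave for $\tau'<\tau$. Suppose $\alpha\le0.05$ and some $R_i^2$ exceeds $5/6$. Then the covariance-free test with $\tau=1/6$ rejects everything that GSBH with $\tau=\min_i(1-R_i^2)$ rejects, and has the same guarantee.

## 4 FDR-Controlled Variable Selection

Consider a Gaussian linear model with $n$ observations and a design matrix of full column rank $d\le n-2$. The least-squares $t$-tests form an instance of Setting 2 with $\nu=n-d$. Two selection rules therefore have $\mathrm{FDR}\le\pi_0\alpha$ for every such design, however collinear:

- the step-up test with constants $\alpha r^{\gamma}/d$, where $\gamma=(\nu-1)/\{5(\nu+1)\}$;
- the two-stage rule of Theorem 2.

Both use only the usual table of $p$-values, and both select every variable that Bonferroni selects.

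The table shows the cutoffs in units of $\alpha/d$ for $d=1000$ and known variance. For the two-stage rule, $r$ stands for $B+1$, which can be smaller than the rank reached by a step-up test.

| $r$ | 1 | 2 | 5 | 10 | 50 |
|---|---|---|---|---|---|
| Benjamini–Yekutieli | 0.13 | 0.27 | 0.67 | 1.34 | 6.68 |
| Step-up, $r^{1/5}$ | 1 | 1.15 | 1.38 | 1.58 | 2.19 |
| Two-stage, $\beta_r^*$ | 1 | 1.50 | 2.46 | 3.52 | 7.96 |

Calibration by (1) would divide the last two rows by about $1.2$ and $2$. The new rules are most useful when discoveries are few. They do not dominate the Benjamini–Yekutieli procedure.

## 5 Concluding Remarks

A fixed positive shift gives exact FDR control for two-sided $z$-tests under every correlation matrix. The second tail, which obstructs the usual positive dependence arguments, is what makes this possible.

The best exponent is not determined here. For step-up constants $\alpha r^\gamma/d$ it lies between $1/5$ and $\gamma^*$, and between $0.45$ and $\gamma^*$ when $\alpha/d$ is small. The constants $\varepsilon_0$ and $c_\gamma$ produced by our proofs are too small for practical use. The upper limit $\gamma^*$ concerns the bound $\pi_0\alpha$; the weaker requirement $\mathrm{FDR}\le\alpha$ may allow more.

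## Appendix A: Proof of Lemma 2

We first need an inequality for noncentral Gaussian vectors. Its proof combines the disjoint-prism argument of Nazarov (2003) with a theorem of Anderson (1955). The latter says that, for a centered Gaussian vector $Y$ and a symmetric convex set $D$, $\Pr(Y+c\theta\in D)$ is nonincreasing in $c\ge0$.

**Result 1.** *Let $Y$ be Gaussian with unit variances and arbitrary means and correlations. Put $h(a)=\Pr(|Y_j|\ge a_j\text{ for some }j)$. If $0\le a_j\le t$ for all $j$, and $\delta\ge0$, then*
$$
h(a+\delta\mathbf 1)\ge h(a)\,\frac{\bar\Phi(t+\delta)}{\bar\Phi(t)}.
$$

*Proof.* By continuity, assume that the covariance is nonsingular and all $a_j>0$. Write $Y_j=\theta_j+\langle v_j,Z\rangle$, with unit vectors $v_j$ and a standard Gaussian vector $Z$. Let $f_j^\pm$ be the density of $Y_j$ at $\pm a_j$, multiplied by
$$
\Pr(|Y_k|<a_k\text{ for all }k\ne j\mid Y_j=\pm a_j).
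$$
Then $-\partial h/\partial a_j=f_j^++f_j^-$ and $\partial h/\partial\theta_j=f_j^+-f_j^-$. Anderson's theorem gives
$$
\sum_j\theta_j(f_j^+-f_j^-)\ge0 .
$$

In the space of $Z$, consider the polytope $\{|Y_j|\le a_j\text{ for all }j\}$. Erect the outward normal prism over the relative interior of each facet. These prisms are disjoint, since each point has a unique nearest point in the polytope.

The prism over the facet $Y_j=\pm a_j$ has Gaussian measure $f_j^\pm\, m(a_j\mp\theta_j)$, where
$$
m(x)=\frac1{\lambda(x)}=\int_0^\infty e^{-xy-y^2/2}\,dy .
$$
This function is decreasing and convex on $\mathbb R$. Hence
$$
m(a_j\mp\theta_j)\ge m(t\mp\theta_j)\ge m(t)\pm|m'(t)|\theta_j .
$$
Summing over the prisms,
$$
h(a)\ge m(t)\sum_j(f_j^++f_j^-)+|m'(t)|\sum_j\theta_j(f_j^+-f_j^-)\ge-m(t)\sum_j\frac{\partial h}{\partial a_j}.
$$
Applied at $a+\delta\mathbf 1$ and $t+\delta$, this reads $\frac{d}{d\delta}\log h(a+\delta\mathbf 1)\ge-\lambda(t+\delta)$. Integration completes the proof. ∎

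*Proof of Lemma 2.* Only Condition 1b remains. Fix $\xi$ and a nonempty $S$. For $t>0$ define $z=z(t)\ge t$ by $\bar F(z)=\xi\bar F(t)$. By (6), we must show that $g(t)/\bar F(t)^\omega$ is nondecreasing, where
$$
g(t)=\Pr\{|W_j|\ge s(z)(t-|\rho_j|z)\text{ for some }j\in S\}.
$$
If $|\rho_j|=1$ for some $j\in S$, then $g\equiv1$ and we are done. Assume otherwise.

Let $f=-\bar F'$ and $\ell=f/\bar F$. Then
$$
\frac{x}{\ell(x)}=\int_0^\infty\frac{f(\sqrt{x^2+v})}{f(x)}\,\frac{x}{2\sqrt{x^2+v}}\,dv .
$$
The density ratio is $e^{-v/2}$ in Setting 1 and $\{1+v/(1+x^2)\}^{-(\nu+1)/2}$ in Setting 2. So $x/\ell(x)$ is increasing, and
$$
z'(t)=\ell(t)/\ell(z)\ge t/z .
$$

Put $b_j(t)=(t-|\rho_j|z)^+/\sqrt{1-\rho_j^2}$, so that $0\le b_j(t)\le t$. Wherever $b_j>0$ we have $t/z>|\rho_j|$, and hence
$$
b_j'(t)\le\frac{1-|\rho_j|t/z}{\sqrt{1-\rho_j^2}}\le\sqrt{1-\rho_j^2}\le1 .
$$

The standardized variables $W_j/\sqrt{1-\rho_j^2}$ have cutoffs $a_j(t)=s(z(t))\,b_j(t)$. Write $s=s(t)$. The factor $s(z(t))$ is nonincreasing in $t$ and at most $s$. Therefore
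$$
a_j(t)\le st,\qquad a_j(t+\delta)\le a_j(t)+s\delta .
$$
Result 1, applied conditionally on $Q$, gives
$$
h(a(t+\delta))\ge h(a(t))\exp\Big\{-\int_t^{t+\delta}s\lambda(sy)\,dy\Big\}. \tag{8}
$$
In Setting 1 this is the claim with $\omega=1$.

In Setting 2, both factors on the right of (8) are nonincreasing in $Q$. Take expectations and use Chebyshev's association inequality and Jensen's inequality. The lower right derivative of the continuous function $\log g$ is then at least $-E\psi$, where $\psi=s\lambda(st)$.

The variable $s=Q/\sqrt{1+t^2}$ has the law of $\sqrt V$ given $T_i=t$. Since $\bar F(t)=2E\bar\Phi(t\sqrt V)$ and $f(t)=2E\{\sqrt V\phi(t\sqrt V)\}$, it follows that $1/\ell(t)=E(1/\psi)$.

Now $\psi$ increases in $Q$, while $\psi/Q^2$ decreases. With tildes denoting an independent copy,
$$
E\psi\,E\psi^{-1}=E\cosh\log\frac{\psi}{\tilde\psi}\le E\cosh\log\frac{Q^2}{\tilde Q^2}=EQ^2\,EQ^{-2}=\frac{\nu+1}{\nu-1}.
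$$
Thus $E\psi\le\omega\,\ell(t)$, and $\log g-\omega\log\bar F$ is nondecreasing. ∎

## Appendix B: Proof of Theorem 3(ii)

Let $\zeta=1/400$, and fix an integer $K$ such that
$$
K^{-0.55}\le0.09,\qquad \sum_{r>K}\frac{r^{0.9}}{r(r-1)}\le\frac\zeta2 .
$$
Below, $C$ denotes constants depending only on $K$. We take $\alpha_1$ small, so that $t_1$ is large and $t_1-t_K\le C/t_1$.

Fix $i\in I_0$. With $N$, $\xi$ and $J$ as in the proof of Theorem 1, put
$$
J'=\Pr\{N(\xi\alpha_1,\alpha_2)\ge1\}\ge J .
$$
Every error will be bounded by a small multiple of $J'$.

**Step 1: truncation.** For $0<x\le\beta_K$ let $z=\bar F^{-1}(x\alpha_1)$. Let $R^\sigma(x)$ be the largest $k\le K$ such that at least $k-1$ of the values $|W_j+\sigma\rho_jz|$, $j\ne i$, reach $t_k$. Define
$$
I[R^\sigma]=\int_0^{\beta_K}\frac{\mathbf 1\{x\le\beta_{R^\sigma(x)}\}}{R^\sigma(x)}\,dx .
$$
Suppose $P_i=x\alpha_1$. If $H_i$ is rejected and $R\le K$, then $R=R^\sigma(x)$. If $x\le1$ and $R>K$, then $1/R\le1/R^\sigma(x)$. The remaining rejections are covered by (5). Hence
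$$
1-L_i+G_i\le\tfrac12E\big(I[R^+]+I[R^-]\big)+\zeta J'/2. \tag{9}
$$

**Step 2: freezing the weakly correlated coordinates.** Call $j$ *weak* if $|\rho_j|\le1/t_1$. Define $\hat R^\sigma$ like $R^\sigma$, but hold each weak coordinate at $|W_j+\sigma\rho_jt_1|$. We claim that
$$
\int_0^{\beta_K}\Pr\{R^\sigma(x)\ne\hat R^\sigma(x)\}\,dx\le CJ'/t_1. \tag{10}
$$
We reduce counts to maxima by random subsampling, a device used for Gaussian order statistics by Kozbur (2021).

Fix $x$, and put $\Delta=|z-t_1|$ and $\delta=\Delta/t_1$. Freezing moves each weak coordinate by at most $\delta$.

Suppose $R^\sigma(x)\ne\hat R^\sigma(x)$. Then for some $2\le k\le K$, one configuration has at least $k-1$ values reaching $t_k$ and the other has fewer. Let $S$ be a uniformly random subset of the weak indices. With probability at least $2^{-K}$, it contains an index reaching $t_k$ in the first configuration and none reaching $t_k$ in the second. In that case
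$$
M_S=\max_{j\in S}|W_j+\sigma\rho_jt_1|
$$
lies within $\delta$ of $t_k$.

For a fixed nonempty $S$ let $h_S(y)=\Pr(M_S\ge y)$. Then $h_S(t_2)\le\Pr\{N(\alpha_1,\alpha_2)\ge1\}\le J'$. Each weak $W_j$ has standard deviation at least $1/2$. By Result 1, $h_S(y)/\bar\Phi(2y)$ is therefore nondecreasing for $y\ge0$. It follows that
$$
h_S(t_k-\delta)\le CJ'e^{6\Delta},\qquad h_S(t_k+\delta)\ge(1-12\Delta)\,h_S(t_k-\delta).
$$
Summing over $k$ and averaging over $S$,
$$
\Pr\{R^\sigma(x)\ne\hat R^\sigma(x)\}\le CJ'\Delta e^{6\Delta}.
$$
We have $\Delta\le C/t_1$ for $x\ge1$, and $\Delta\le\log(1/x)/t_1$ for $x\le1$. Integration over $x$ proves (10).

**Step 3: counting increases of $\hat R^\sigma$.** Fix $W$. Call a non-weak index $j$ *falling on side $\sigma$* if
$$
|W_j+\sigma\rho_jz|\ge t_k>|W_j+\sigma\rho_jz'|
$$
for some $k\le K$ and $t_K\le z<z'$. Let $m_\sigma$ be the number of such indices.

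For a falling index, the value on the left equals $|W_j|-|\rho_j|z$. Hence $|W_j|\ge t_K+t_K/t_1\ge t_1$, and on the opposite side this coordinate always reaches $t_1$. Consequently
$$
\hat R^{-\sigma}\ge\min(K,m_\sigma+1). \tag{11}
$$

Suppose $x_0<\dots<x_n$ and the values $r_l=\hat R^\sigma(x_l)$ increase strictly. Let $z_0>\dots>z_n$ be the corresponding values of $z$. For each $l\ge1$, more coordinates reach $t_{r_l}$ at $x_l$ than at $x_{l-1}$. So some falling index $j$ satisfies
$$
|W_j|-|\rho_j|z_l\ge t_{r_l}>|W_j|-|\rho_j|z_{l-1}.
$$
Since $z_l$ and $t_{r_l}$ are nonincreasing in $l$, no index can serve for two values of $l$. Thus $n\le m_\sigma$.

**Step 4: bounding the integrals.** Let $\mathcal A=\{x:x\le\beta_{\hat R^\sigma(x)}\}$, and let $r_0$ be the minimum of $\hat R^\sigma$ on $\mathcal A$. Successively let $r_l$ be its minimum on $\mathcal A\cap(\beta_{r_{l-1}},\infty)$, stopping when that set is empty. Points attaining these minima form a chain as in Step 3, so the last index $n$ is at most $m_\sigma$. Moreover,
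$$
I[\hat R^\sigma]\le\frac{\beta_{r_0}}{r_0}+\sum_{l=1}^n\frac{\beta_{r_l}-\beta_{r_{l-1}}}{r_l}.
$$

The right side increases in each $\beta_{r_l}$, so we may replace $\beta_r$ by $r^{0.45}$. Put $y_l=r_l/r_0$. On $[1,\infty)$, increments of $y^{0.45}$ are at most $0.9$ times those of $\sqrt y$. Hence $I[\hat R^\sigma]\le r_0^{-0.55}(1+0.9v_n)$, where
$$
v_n=\sup_{1=y_0\le\dots\le y_n}\ \sum_{l=1}^n\frac{\sqrt{y_l}-\sqrt{y_{l-1}}}{y_l}.
$$
Setting $w=y_1^{-1/2}$ and rescaling gives
$$
v_n\le\max_w\,(w-w^2+wv_{n-1})=(1+v_{n-1})^2/4 .
$$
Since $v_0=0$, induction gives $v_n\le n/(n+3)$. With (11),
$$
I[\hat R^\sigma]\le p(m_{-\sigma})\{1+q(m_\sigma)\},\qquad p(m)=\min(K,m+1)^{-0.55},\quad q(m)=\frac{0.9m}{m+3}.
$$

For $m\ge1$ we have $p(m)\le0.7$ and $p(m)+q(m)\le0.99$. The second inequality is immediate if $m+1\ge K$. Otherwise it says
$$
(m+1)^{-0.55}\le0.09+\frac{2.7}{m+3}.
$$
For $m\le8$ this is a direct check. For $m\ge9$, the square of the right side is at least $0.972/(m+3)\ge0.81/(m+1)\ge(m+1)^{-1.1}$.

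Let $e_\sigma$ be the length of $\{x\le1:\hat R^\sigma(x)\ge2\}$. There are three cases.

- If exactly one of $m_\pm$ is positive, say equal to $m$, the two integrals sum to at most $1+q(m)+p(m)\le1.99$.
- If both are positive, the sum is at most $2-2\{1-p(m_+)\}\{1-p(m_-)\}\le1.82$.
- If both vanish, then $n=0$ on each side. Either $r_0\ge2$ and $I[\hat R^\sigma]\le0.7$, or $\mathcal A=(0,1]$ and $I[\hat R^\sigma]\le1-e_\sigma/2$.

In every case,
$$
\tfrac12\big(I[\hat R^+]+I[\hat R^-]\big)\le1-\zeta(e_++e_-). \tag{12}
$$

**Step 5: conclusion.** If $N(x\alpha_1,\alpha_2)\ge1$, then $R^\sigma(x)\ge2$ on at least one side. By (10), $E(e_++e_-)\ge J'-CJ'/t_1$.

The integrands defining $I$ lie in $[0,1]$. So (9), (10) and (12) give
$$
1-L_i+G_i\le1-J'\Big(\frac\zeta2-\frac C{t_1}\Big).
$$
The right side is at most 1 once $\alpha/d$ is below an absolute constant. Lemma 1 completes the proof. ∎
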